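# INFINITE PRODUCTS OF PROJECTIONS ONTO PERTURBED SETS IN BANACH AND METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic projection methods for a consistent convex feasibility problem are known to tolerate summable errors. We show that much larger errors are tolerated when each inexact step is the exact projection onto a nearby set, which may depend on the current point. In Hadamard spaces, including the Hilbert ball, square summability of the bounded Hausdorff distances between the sets yields weak convergence and preserves strong convergence. For sunny nonexpansive retractions in a uniformly convex and uniformly smooth space, weak convergence holds if the modulus of smoothness of these distances is summable. In real $L_p$, $1<p<\infty$, summability with exponent $\min\{p,2\}$ gives strong convergence when the domain and the unperturbed sets are symmetric. In the same spaces, cyclic products of norm-one projections converge strongly when the approximants are norm-one projections with square summable errors in operator norm. None of these exponents can be increased.

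*2020 Mathematics Subject Classification.* 41A65, 47H09, 47J25, 47N10.

*Key words and phrases.* CAT(0) space, Hausdorff distance, Hilbert ball, infinite product, modulus of smoothness, norm-one projection, sunny nonexpansive retraction.

## 1. Introduction

A common point of finitely many closed and convex sets can be sought by projecting onto the sets in turn. For subspaces of a Hilbert space, the norm convergence of this method is due to J. von Neumann [19] and I. Halperin [14]. Since neither the sets nor the projections are usually known exactly, one needs to know which errors the method can withstand.

E. Pustylnik and S. Reich [21] showed that Halperin's theorem persists when the projections $P_1,\dots,P_m$ are replaced, in the $n$th cycle, by arbitrary operators $A_n^{(i)}$ such that

$$\|A_n^{(i)}x-P_ix\|\le\gamma_n\|x\|\quad\text{for all }x,\qquad \sum_n\gamma_n<\infty. \tag{1.1}$$

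S. Reich and Z. Salinas [23] obtained corresponding theorems in Banach spaces, in the Hilbert ball and in CAT(0) spaces. Summability is also the standing assumption in [3, 4, 8, 9]. For arbitrary approximants it cannot be relaxed, as we see by approximating the identity of the plane by rotations through small angles $\gamma_n$.

Suppose, however, that the error lies in the data, so that $A_n^{(i)}x$ is the exact projection of $x$ onto a slightly wrong set. Is summability still the right condition? In Hilbert space, moving a convex set by $\delta_n$ in the Hausdorff distance may move the projection of a point by an amount of order $\sqrt{\delta_n}$. The theory of summable errors therefore asks for $\sum\sqrt{\delta_n}<\infty$; see [24] for a condition of this type for a related algorithm. C. A. De Bernardi and E. Miglierina [10, 11] impose no rate on $\delta_n\to0$, but they need additional geometric assumptions, and they show that convergence can fail without them.

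Our purpose is to determine the rate that is really needed. Below, the unperturbed sets have a common point and are used cyclically, and $\delta_n$ is the Hausdorff distance between the true and the perturbed set, measured on an arbitrary fixed ball.

- In every Hadamard space, $\sum\delta_n^2<\infty$ implies weak convergence. It implies strong convergence whenever the exact method converges strongly (Theorem 5.2).
- For sunny nonexpansive retractions in a uniformly convex and uniformly smooth space $E$, the condition $\sum\rho_E(\delta_n)<\infty$, where $\rho_E$ is the modulus of smoothness, implies weak convergence (Theorem 4.3).
- In real $L_p$, $1<p<\infty$, the condition $\sum\delta_n^{\min\{p,2\}}<\infty$ implies strong convergence if the domain and the unperturbed sets are symmetric (Theorem 4.5).
- If the $P_i$ and their approximants in (1.1) are norm-one projections on real $L_p$, then $\sum\gamma_n^2<\infty$ suffices for strong convergence, for every $1<p<\infty$ (Theorem 4.2).

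Thus, for errors $\delta_n=n^{-a}$ in Hilbert space, the requirement $a>2$ becomes $a>1/2$. The first and third conditions are also necessary: each sequence that violates them admits a counterexample in the plane. The same is true of the fourth condition for $p=2$, in dimension three, and its exponent is optimal in every $\ell_p$. As in [21, 23], the approximating operators may be discontinuous, because the perturbed set may depend on the point that is being projected.

The reason for the gain is that the error of a step enters our estimates multiplied by the length of the step, and these lengths are themselves controlled. For hyperplanes, a second-order effect of this kind is familiar from the noisy Kaczmarz method [18]. In Hilbert space, the two-point inequality we use is due to J. J. Moreau [17]. The $L_p$ results need further arguments, which are different for $p>2$ and for $p<2$.

Section 2 contains background material and some pointwise inequalities. Exact and perturbed orbits are compared in Section 3. Section 4 treats Banach spaces, and Section 5 treats CAT(0) spaces, the Hilbert ball and convex combinations. The counterexamples are given in Section 6.

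## 2. Preliminaries

Let $(X,d)$ be a metric space with a base point $o$, which is the origin if $X$ is a normed space. Denote by $B_M$ the closed ball of radius $M$ about $o$. For nonempty $K,L\subset X$, the *bounded Hausdorff distances* are

$$h_M(K,L):=\max\Big\{\sup_{u\in K\cap B_M}d(u,L),\ \sup_{v\in L\cap B_M}d(v,K)\Big\},\qquad M>0,$$

where $\sup\emptyset=0$. They do not exceed the usual Hausdorff distance.

### 2.1. Banach spaces

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space of dimension at least two. For $u\ne0$, let $j(u)$ be the functional of norm one that norms $u$, and put $j(0)=0$. The modulus of smoothness

$$\rho_E(\tau):=\sup\Big\{\tfrac12\big(\|u+\tau v\|+\|u-\tau v\|\big)-1:\ \|u\|=\|v\|=1\Big\}$$

is convex, is positive for $\tau>0$, and satisfies $\rho_E(\tau)/\tau\to0$ as $\tau\to0$. Hence $\sum\rho_E(\delta_n)<\infty$ is strictly weaker than $\sum\delta_n<\infty$. There is a constant $C$ such that

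$$\rho_E(\lambda\tau)\le C\lambda^2\rho_E(\tau)\qquad(\lambda\ge1,\ \tau>0). \tag{2.1}$$

See [16, Section 1.e] for these facts.

Fix a closed and convex set $D\subset E$. A retraction $R$ of $D$ onto $K\subset D$ is sunny and nonexpansive if and only if

$$\langle x-Rx,\,j(Rx-u)\rangle\ge0\qquad(x\in D,\ u\in K); \tag{2.2}$$

see [13, Section 1.13]. If such a retraction exists, it is unique and $K$ is closed and convex. We then call $K$ *admissible* and denote the retraction by $R_K$. Inequality (2.2) gives

$$\|R_Kx-u\|\le\big\|\tfrac12(x+R_Kx)-u\big\|\qquad(x\in D,\ u\in K). \tag{2.3}$$

A *norm-one projection* is a linear idempotent of norm at most one. It is the sunny nonexpansive retraction of $E$ onto its range. A set $K$ is *symmetric* if $K=-K$.

**Theorem 2.1** ([7, Theorems 2.1 and 2.2]). *Let $K_1,\dots,K_m$ be admissible. Assume either that $D=E$ and each $R_{K_i}$ is a norm-one projection, or that $D,K_1,\dots,K_m$ are symmetric. Then, for each $x\in D$, the sequence $(R_{K_m}\cdots R_{K_1})^nx$ converges in norm to a point of $K_1\cap\dots\cap K_m$.*

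### 2.2. The spaces $L_p$

We write $L_p$ for the real space $L_p(\mu)$, where $\mu$ is any measure and $1<p<\infty$. Put $q:=\min\{p,2\}$ and $p':=p/(p-1)$. Then $\rho_{L_p}(\tau)\le C\tau^q$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

For real $a$ and $t$, set

$$Ja:=|a|^{p-2}a,\qquad Va:=|a|^{(p-2)/2}a,\qquad \omega(a,t):=(|a|+|t|)^{p-2}t^2,$$

with $J0=V0=\omega(0,0)=0$. Applied pointwise to $u\in L_p\setminus\{0\}$, the map $J$ gives a positive multiple of $j(u)$. Parts (i)–(iii) of the next lemma are standard in the theory of the $p$-Laplacian; compare [12].

**Lemma 2.2.** *The following hold for all real $a,b,h,r,s,t$.*

(i) *$\omega(a,t)$ increases with $|t|$, and $\omega(a,s+t)\le C[\omega(a,s)+\omega(a,t)]$.*

(ii) *$|a+t|^p\ge|a|^p+p\,t\,Ja+c\,\omega(a,t)$, and $c\,\omega(a,t)\le|V(a+t)-Va|^2\le C\omega(a,t)$.*

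(iii) *If $0<\eta\le1$, then $|t|\,|J(a+h)-Ja|\le C[\eta^{q-1}\omega(a,t)+\eta^{-1}\omega(a,h)]$.*

(iv) *If $p\ge2$, then $\omega(a-b,r)+\omega(a-b,s)\le C[\omega(a,r)+\omega(b,s)+\omega(a-b,r-s)]$.*

(v) *If $p\le2$, then $\int_0^1\omega(a+\lambda b,t)\,d\lambda\le C\omega(b,t)$.*

*Proof.* The function $g(t):=(|a|+t)^{p-2}t$ increases for $t>0$, and $\omega(a,2t)\le2^{\max\{p,2\}}\omega(a,t)$. This gives (i).

For (ii), we may assume by homogeneity that $|a|+|t|=1$. The quotients of $|a+t|^p-|a|^p-p\,t\,Ja$ and of $|V(a+t)-Va|^2$ by $\omega(a,t)$ are positive and continuous for $t\ne0$. They have finite positive limits as $t\to0$, and (ii) follows by compactness.

The same argument shows that $|J(a+h)-Ja|\le Cg(|h|)$. Note that $g(\eta t)\le\eta^{q-1}g(t)$. Hence $|t|g(|h|)\le\eta^{q-1}\omega(a,t)$ if $|h|\le\eta|t|$, and $|t|g(|h|)\le\eta^{-1}\omega(a,h)$ otherwise. This proves (iii).

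In (iv) we may assume, by symmetry, that $|a|\ge|b|$. Then $|a-b|\le2|a|$, so $\omega(a-b,r)\le2^{p-2}\omega(a,r)$. Also $\omega(a-b,s)\le C[\omega(a-b,r)+\omega(a-b,r-s)]$ by (i).

Finally, let $p\le2$. If $|t|\ge|b|$, then the integrand in (v) is at most $|t|^p\le2^{2-p}\omega(b,t)$. If $|t|<|b|$, then the integral is at most

$$t^2\int_0^1|a+\lambda b|^{p-2}d\lambda\le t^2|b|^{p-2}\int_{-1/2}^{1/2}|\lambda|^{p-2}d\lambda\le C\omega(b,t).\qquad\square$$

For $a,h\in L_p$, put $W(a,h):=\int\omega(a,h)\,d\mu$. Directly for $p\le2$, and by Hölder's inequality for $p\ge2$, we have

$$W(a,h)\le\|h\|^p\quad(p\le2),\qquad W(a,h)\le(\|a\|+\|h\|)^{p-2}\|h\|^2\quad(p\ge2). \tag{2.4}$$

### 2.3. CAT(0) spaces and the Hilbert ball

Let $X$ be an Hadamard space, that is, a complete CAT(0) space; our general reference is [1]. Here *admissible* means nonempty, closed and convex, and $R_K$ is the nearest point projection onto $K$. It is nonexpansive, and

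$$d(x,R_Kx)^2+d(R_Kx,u)^2\le d(x,u)^2\qquad(x\in X,\ u\in K). \tag{2.5}$$

Following [5], set

$$[ab,uv]:=\tfrac12\big(d(a,v)^2+d(b,u)^2-d(a,u)^2-d(b,v)^2\big).$$

This expression is symmetric in the two pairs and changes sign when one pair is reversed. It satisfies $[ab,uv]+[ab,vw]=[ab,uw]$ and

$$[ab,uv]\le d(a,b)\,d(u,v). \tag{2.6}$$

Each bounded sequence $(x_n)$ has a unique *asymptotic center*, namely the minimizer of $x\mapsto\limsup d(x_n,x)$. The sequence *converges weakly* to $x$ if $x$ is the asymptotic center of all its subsequences.

The Hilbert ball $\mathbb B$ with its hyperbolic metric is an Hadamard space. If a hyperbolically bounded sequence converges weakly in the ambient Hilbert space, then its limit is its asymptotic center [13, Proposition 21.4]. Hence the two notions of weak convergence agree for such sequences.

## 3. Exact and perturbed orbits

Let $(K_n)$ and $(L_n)$ be sequences of admissible sets, either in $D\subset E$ or in an Hadamard space. A *perturbed orbit* is a sequence such that

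$$x_{n+1}=R_{L_n}x_n\qquad(n\ge1).$$

For each $N$, the *exact orbit* issuing from $x_N$ is defined by $y_N^N=x_N$ and $y_{n+1}^N=R_{K_n}y_n^N$ for $n\ge N$. We say that $(x_n)$ is *shadowed* if

$$\lim_{N\to\infty}\ \sup_{n\ge N}d(x_n,y_n^N)=0.$$

We call $(K_n)$ *cyclic* if $K_{n+m}=K_n$ for some $m$ and all $n$, and $F:=K_1\cap\dots\cap K_m\ne\emptyset$. In this case we put $T:=R_{K_m}\cdots R_{K_1}$.

**Remark 3.1.** Our results apply to operators of the form $A_nx=R_{L_n(x)}x$, where the set $L_n(x)$ depends on $x$ in an arbitrary way and the bounds on $h_M(K_n,L_n(x))$ are uniform in $x$. Indeed, an orbit of these possibly discontinuous operators is a perturbed orbit with $L_n=L_n(x_n)$.

Note also that if $d(R_Lx,R_Kx)\le\gamma\,d(o,x)$ for all $x$, then $h_M(K,L)\le M\gamma$, as we see by taking $x\in K$ and $x\in L$. So for approximants that are themselves projections or sunny nonexpansive retractions, the error bounds of [23] imply bounds on $h_M$.

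**Proposition 3.2.** *Let $(K_n)$ be cyclic, and assume that $(T^nx)$ converges strongly to a point of $F$ for each $x$. Then every shadowed perturbed orbit converges strongly to a point of $F$.*

*Proof.* Let $N\equiv1\pmod m$. A subsequence of $(y_n^N)_n$ converges to a point of $F$. The distance from $y_n^N$ to this point is nonincreasing in $n$, so the whole sequence converges to it. Letting $N\to\infty$, we see that $(x_n)$ is a Cauchy sequence and that its limit lies in the closed set $F$. $\square$

The next lemma shows that the distance to a nearly common point increases only to second order.

**Lemma 3.3.** *Let $L_n\subset D\subset E$ be admissible and let $z\in D$. Assume that the numbers $\varepsilon_n:=d(z,L_n)$ satisfy $\sum\rho_E(\varepsilon_n)<\infty$. Then $\lim\|x_n-z\|$ exists and is finite for each perturbed orbit, and*

$$\lim_{N\to\infty}\ \sup_{n\ge N}\|R_{L_n}\cdots R_{L_N}z-z\|=0.$$

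*Proof.* Fix $a>0$. Since $\varepsilon_n\to0$, we have $\varepsilon_n\le a$ for all large $n$. Given such an $n$ and $x\in D$, choose $u\in L_n$ with $\|u-z\|=\varepsilon_n$. Put $w=R_{L_n}x-u$ and $h=u-z$, so that $R_{L_n}x-z=w+h$. By (2.3),

$$2\|w\|\le\|x+R_{L_n}x-2u\|\le\|x-z\|+\|w-h\|.$$

If $\|w\|\ge a$, then the convexity of $\rho_E$ gives

$$\|w+h\|+\|w-h\|\le2\|w\|+2\|w\|\rho_E(\varepsilon_n/\|w\|)\le2\|w\|+2a\rho_E(\varepsilon_n/a),$$

and therefore $\|w+h\|\le\|x-z\|+2a\rho_E(\varepsilon_n/a)$. If $\|w\|<a$, then $\|w+h\|\le2a$. By induction, for all large $N$, all $n\ge N$ and all $x\in D$,

$$\|R_{L_n}\cdots R_{L_N}x-z\|\le\max\{\|x-z\|,2a\}+2a\sum_{k\ge N}\rho_E(\varepsilon_k/a).$$

The series converges by (2.1). Take $x=x_N$ or $x=z$, let $N\to\infty$, and then let $a\to0$. $\square$

In $L_p$ we have a pointwise refinement.

**Lemma 3.4.** *Let $L\subset D\subset L_p$ be admissible, $x\in D$ and $x'=R_Lx$. For all $z\in L_p$ and $u\in L$,*

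$$\|x'-z\|^p+c\,W(x'-z,\,x-x')\le\|x-z\|^p+C\,W(x'-z,\,z-u).$$

*Proof.* Put $a=x'-z$, $r=x-x'$ and $h=z-u$. By (2.2), $\langle r,J(a+h)\rangle\ge0$. Hence Lemma 2.2(iii) gives

$$\langle r,Ja\rangle\ge-C\eta^{q-1}W(a,r)-C\eta^{-1}W(a,h).$$

By Lemma 2.2(ii), $\|a+r\|^p\ge\|a\|^p+p\langle r,Ja\rangle+cW(a,r)$. It remains to fix a sufficiently small $\eta$. $\square$

**Proposition 3.5.** *Let $p\ge2$, and let $K_k,L_k\subset D\subset L_p$, $1\le k\le n$, be admissible sets with $z\in\bigcap_kK_k$. Let $x_1=y_1\in D$, $x_{k+1}=R_{L_k}x_k$ and $y_{k+1}=R_{K_k}y_k$. Assume that $z$ and all the points $x_k,y_k$ lie in $B_M$, and that*

$$\sigma:=\Big(\sum_{k=1}^nh_M(K_k,L_k)^2\Big)^{1/2}\le1.$$

*Then $\|x_{n+1}-y_{n+1}\|^p\le C\sigma$, where $C$ depends only on $p$ and $M$.*

*Proof.* In this proof the constants may depend on $M$. Put $\delta_k=h_M(K_k,L_k)$, $r_k=x_k-x_{k+1}$, $s_k=y_k-y_{k+1}$ and

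$$e_k:=W(x_{k+1}-z,r_k)+W(y_{k+1}-z,s_k).$$

Apply Lemma 3.4 to $L_k$, with a point $u\in L_k$ such that $\|u-z\|\le\delta_k$, and to $K_k$, with $u=z$. Summing over $k$ and using (2.4), we get

$$\sum_ke_k\le C. \tag{3.1}$$

Now fix $k$ and put $w=x_{k+1}-y_{k+1}$. Choose $u\in L_k$ within distance $\delta_k$ of $y_{k+1}$, and $v\in K_k$ within distance $\delta_k$ of $x_{k+1}$. With $h=y_{k+1}-u$ and $h'=v-x_{k+1}$, inequality (2.2) gives

$$\langle r_k,J(w+h)\rangle\ge0\ge\langle s_k,J(w+h')\rangle.$$

By Lemma 2.2(iii), (2.4) and Lemma 2.2(iv), for $0<\eta\le1$,

$$\begin{aligned}\langle r_k-s_k,Jw\rangle&\ge-C\eta\,[W(w,r_k)+W(w,s_k)]-C\delta_k^2/\eta\\&\ge-C\eta\,[e_k+W(w,r_k-s_k)]-C\delta_k^2/\eta.\end{aligned}$$

Since $x_k-y_k=w+(r_k-s_k)$, Lemma 2.2(ii) yields

$$\|x_k-y_k\|^p\ge\|w\|^p+p\langle r_k-s_k,Jw\rangle+c\,W(w,r_k-s_k).$$

So there is $\eta_0\in(0,1]$ such that, for $0<\eta\le\eta_0$,

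$$\|x_{k+1}-y_{k+1}\|^p\le\|x_k-y_k\|^p+C\eta e_k+C\delta_k^2/\eta.$$

Summing and using (3.1), we obtain $\|x_{n+1}-y_{n+1}\|^p\le C(\eta+\sigma^2/\eta)$. Take $\eta=\eta_0\sigma$, or let $\eta\to0$ if $\sigma=0$. $\square$

## 4. Banach spaces

### 4.1. The linear case

We first compare two finite products. The bounds do not depend on the number of factors.

**Proposition 4.1.** *Let $P_k$ and $Q_k$, $1\le k\le n$, be norm-one projections on $E$ with $\|Q_k-P_k\|\le\gamma_k$. Put $\Gamma:=\|Q_n\cdots Q_1-P_n\cdots P_1\|$.*

(i) *If $E=L_p$, then $\Gamma^{\max\{p,p'\}}\le C\big(\sum_k\gamma_k^2\big)^{1/2}$.*

(ii) *In general, for each $\lambda>0$,*

$$\Gamma\le\frac2\lambda\Big(2+\sum_k\big[\rho_E(\lambda\gamma_k)+\rho_{E^*}(\lambda\gamma_k)\big]\Big).$$

*Proof.* (i) Since $\Gamma\le2$, we may assume that $\sum\gamma_k^2\le1$. If $p\ge2$, apply Proposition 3.5 to the ranges of the projections, with $z=0$ and $M=1$. If $p<2$, apply the case just proved to the adjoint projections on $L_{p'}$, taken in reverse order.

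(ii) Let $Q$ be a norm-one projection, $\|x\|\le1$ and $\tau\ge0$. We use the computation behind Lindenstrauss's duality formula [16, Section 1.e]. Choose unit functionals $\varphi$ and $\psi$ that norm $x+Qx$ and $x-Qx$, respectively. Since $2\|Qx\|=\|Q(x+Qx)\|\le\|x+Qx\|$, we have

$$2\|Qx\|+\tau\|x-Qx\|\le\langle x,\varphi+\tau\psi\rangle+\langle Qx,\varphi-\tau\psi\rangle\le2\|x\|\big(1+\rho_{E^*}(\tau)\big).$$

Thus

$$\tau\|x-Qx\|\le2\big(\|x\|-\|Qx\|\big)+2\rho_{E^*}(\tau). \tag{4.1}$$

Take unit vectors $x\in E$ and $\varphi\in E^*$. Put $x_k=Q_{k-1}\cdots Q_1x$ and $\varphi_k=P_{k+1}^*\cdots P_n^*\varphi$. Then

$$\langle(Q_n\cdots Q_1-P_n\cdots P_1)x,\varphi\rangle=\sum_k\langle(Q_k-P_k)x_k,\varphi_k\rangle.$$

Any two idempotents satisfy

$$Q-P=(I-P)(Q-P)Q+P(Q-P)(I-Q).$$

Hence the $k$th summand is at most $\gamma_k(\|\varphi_k-\varphi_{k-1}\|+\|x_k-x_{k+1}\|)$ in absolute value. Apply (4.1) with $\tau=\lambda\gamma_k$ to $Q_k$ on $E$ and to $P_k^*$ on $E^*$. The differences of norms telescope, and (ii) follows. $\square$

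**Theorem 4.2.** *Let $P_1,\dots,P_m$ be norm-one projections of $E$ onto subspaces $S_1,\dots,S_m$. Let the operators $A_n^{(i)}:E\to E$ have the following property: for each $x$, there is a norm-one projection $Q$, possibly depending on $n$, $i$ and $x$, such that $A_n^{(i)}x=Qx$ and $\|Q-P_i\|\le\gamma_n$. Assume that either*

(i) *$E=L_p$ and $\sum\gamma_n^2<\infty$, or*

(ii) *$\sum[\rho_E(\gamma_n)+\rho_{E^*}(\gamma_n)]<\infty$.*

*Then, for each $x\in E$, the sequence*

$$\big(A_n^{(m)}\cdots A_n^{(1)}\big)\cdots\big(A_1^{(m)}\cdots A_1^{(1)}\big)x$$

*converges in norm to a point of $S_1\cap\dots\cap S_m$.*

*Proof.* Applying the factors one at a time, we obtain a bounded perturbed orbit for the cyclic sequence $S_1,\dots,S_m,S_1,\dots$. Apply Proposition 4.1 to the factors from the $N$th step onward. In case (i), the resulting bound tends to zero as $N\to\infty$. In case (ii), by (2.1), it tends to $4/\lambda$, and $\lambda$ is arbitrary. So the orbit is shadowed, and the assertion follows from Theorem 2.1 and Proposition 3.2. $\square$

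Condition (ii) alone would give only the exponent $\min\{p,p'\}$ in $L_p$.

### 4.2. Weak convergence

**Theorem 4.3.** *Let $D$ be a closed and convex subset of a uniformly convex and uniformly smooth space $E$. Let $(K_n)$ and $(L_n)$ be sunny nonexpansive retracts of $D$, with $(K_n)$ cyclic. If*

$$\sum_n\rho_E\big(h_M(K_n,L_n)\big)<\infty\quad\text{for all }M>0,$$

*then each perturbed orbit converges weakly to a point of $F$.*

*Proof.* Lemma 3.3 applies to every $z\in F$. In particular, $(x_n)$ lies in some ball $B_M$. Fix $z\in F$ and choose $u_n\in L_n$ with $u_n\to z$. The sequences $\|x_n-u_n\|$ and $\|x_{n+1}-u_n\|$ have the same limit. By (2.3) and uniform convexity, $x_n-x_{n+1}\to0$. Moreover, $d(x_{n+1},K_n)\le h_M(K_n,L_n)\to0$. Hence $d(x_n,K_i)\to0$ for each $i$, and all weak cluster points of $(x_n)$ lie in $F$.

To see that there is only one cluster point, we adapt an argument of Reich [22]. Let $z_1\ne z_2$ be points of $F$, let $t\in(0,1)$, and put

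$$\ell:=\lim\|x_n-z_1\|,\qquad a_n(t):=\|tx_n+(1-t)z_1-z_2\|.$$

For $n>N$, let $S=R_{L_{n-1}}\cdots R_{L_N}$ and $v=S(tx_N+(1-t)z_1)$. We write $o(1)$ for quantities that tend to zero as $N\to\infty$, uniformly in $n>N$.

The operator $S$ is nonexpansive and $Sx_N=x_n$. By Lemma 3.3, $\|Sz_i-z_i\|=o(1)$ for $i=1,2$. Therefore

$$\|x_n-v\|\le(1-t)\ell+o(1),\qquad\|v-z_1\|\le t\ell+o(1),\qquad\|x_n-z_1\|=\ell+o(1).$$

Uniform convexity now gives $\|tx_n+(1-t)z_1-v\|=o(1)$. Since $\|v-z_2\|\le a_N(t)+o(1)$, we get $a_n(t)\le a_N(t)+o(1)$. Thus $\lim_na_n(t)$ exists.

By uniform smoothness,

$$\frac{a_n(t)-\|z_1-z_2\|}{t}\to\langle x_n-z_1,\,j(z_1-z_2)\rangle\quad\text{as }t\to0,$$

uniformly in $n$. Hence $\lim_n\langle x_n,j(z_1-z_2)\rangle$ exists. If $z_1$ and $z_2$ were both weak cluster points, we would get $\|z_1-z_2\|=\langle z_1-z_2,j(z_1-z_2)\rangle=0$, a contradiction. $\square$

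### 4.3. Strong convergence in the nonlinear case

For $p\ge2$, the sets may be used in any order and no symmetry is needed for shadowing.

**Theorem 4.4.** *Let $2\le p<\infty$, and let $(K_n)$ and $(L_n)$ be sunny nonexpansive retracts of a closed and convex set $D\subset L_p$. Assume that $\bigcap_nK_n\ne\emptyset$ and that $\sum_nh_M(K_n,L_n)^2<\infty$ for all $M>0$. Then every perturbed orbit is shadowed.*

*Proof.* Let $z\in\bigcap_nK_n$. By Lemma 3.3, $(x_n)$ is bounded, and $\|y_n^N-z\|\le\|x_N-z\|$. So a single ball $B_M$ contains $z$ and all these orbits. Apply Proposition 3.5 from the $N$th step onward and let $N\to\infty$. $\square$

**Theorem 4.5.** *Let $1<p<\infty$, and let $D\subset L_p$ be symmetric, closed and convex. Let $(K_n)$ be a cyclic sequence of symmetric sunny nonexpansive retracts of $D$. Let $(L_n)$ be sunny nonexpansive retracts of $D$, not necessarily symmetric, such that*

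$$\sum_nh_M(K_n,L_n)^{\min\{p,2\}}<\infty\quad\text{for all }M>0.$$

*Then each perturbed orbit converges in norm to a point of $F$.*

*Proof.* For $p\ge2$, combine Theorem 4.4, Theorem 2.1 and Proposition 3.2.

Let $p<2$. By Theorem 4.3, it suffices to show that $(x_n)$ is a Cauchy sequence. As in Bruck's theorem on even convex functions [6], we test the earlier part of the orbit against the reflection of a later point. Since $\omega(a,t)$ is large when $a$ is small, we also average over multiples of this reflection.

We have $0\in F$, so $\ell:=\lim\|x_n\|$ exists by Lemma 3.3. Put $M=1+\sup\|x_n\|$ and $\delta_n=h_M(K_n,L_n)$. Discarding finitely many terms, we may assume that $\delta_n\le1$. Lemma 3.4 with $z=0$, together with (2.4) and Lemma 2.2(ii), shows that

$$\sum_n\|Vx_{n+1}-Vx_n\|_2^2<\infty.$$

Choose $v_n\in K_n$ with $\|v_n-x_{n+1}\|\le\delta_n$. Then $v_n\in B_M$ and $\|Vv_n-Vx_{n+1}\|_2^2\le C\delta_n^p$. Put

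$$e_N:=\sum_{n=N}^{N+m-1}W(x_N,\,v_n-x_N).$$

By Lemma 2.2(ii) and the triangle inequality in $L_2$,

$$e_N\le Cm^2\sum_{n=N}^{N+m-1}\big(\|Vx_{n+1}-Vx_n\|_2^2+\delta_n^p\big).$$

Hence $\sum e_N<\infty$, and there is an infinite set $\mathcal N$ of indices along which $Ne_N\to0$.

Let $n<N$ and $\lambda\in[0,1]$. Let $v$ be the point among $v_N,\dots,v_{N+m-1}$ whose index is congruent to $n$ modulo $m$. Then $-\lambda v\in K_n\cap B_M$, so there is $u\in L_n$ with $\|u+\lambda v\|\le\delta_n$. Apply Lemma 3.4 with $z=-\lambda x_N$. Since $z-u=\lambda(v-x_N)-(u+\lambda v)$, Lemma 2.2(i) and (2.4) give

$$\|x_{n+1}+\lambda x_N\|^p\le\|x_n+\lambda x_N\|^p+C\,W(x_{n+1}+\lambda x_N,\,v-x_N)+C\delta_n^p.$$

By Lemma 2.2(v) and Tonelli's theorem,

$$\int_0^1W(x_{n+1}+\lambda x_N,\,v-x_N)\,d\lambda\le C\,W(x_N,v-x_N)\le Ce_N.$$

Integrating in $\lambda$ and summing over $k\le n<N$, we arrive at

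$$\|x_N\|^p\int_0^1(1+\lambda)^pd\lambda\le\int_0^1\|x_k+\lambda x_N\|^pd\lambda+CNe_N+C\sum_{n\ge k}\delta_n^p. \tag{4.2}$$

We claim that $\|x_k-x_N\|\to0$ as $k\to\infty$, uniformly over $N\in\mathcal N$ with $N>k$. If not, then $\ell>0$, and by uniform convexity there are $\kappa>0$ and a sequence of such pairs, with $k\to\infty$, along which $\|x_k+x_N\|\le2\ell-\kappa$. Along this sequence,

$$\|x_k+\lambda x_N\|\le\lambda\|x_k+x_N\|+(1-\lambda)\|x_k\|\le(1+\lambda)\ell-\lambda\kappa+o(1),$$

uniformly in $\lambda$. This contradicts (4.2) and proves the claim. Since $\mathcal N$ is infinite, $(x_n)$ is a Cauchy sequence. $\square$

## 5. CAT(0) spaces and the Hilbert ball

In Hilbert space, inequality (5.2) below is Moreau's estimate [17].

**Lemma 5.1.** *Let $K$ and $L$ be admissible subsets of an Hadamard space $X$. Let $x,y,z\in X$, and put $x'=R_Lx$ and $y'=R_Ky$. Then*

$$d(x',z)^2+\tfrac12d(x,x')^2\le d(x,z)^2+2d(z,L)^2, \tag{5.1}$$

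$$d(x',y')^2\le d(x,y)^2+2d(x,x')\,d(y',L)+2d(y,y')\,d(x',K). \tag{5.2}$$

*Proof.* Inequality (2.5) says that $[x'x,x'u]\le0$ for all $u\in L$. Taking $u=R_Lz$ and using (2.6), we get

$$[x'x,x'z]=[x'x,x'u]+[x'x,uz]\le d(x,x')\,d(z,L). \tag{5.3}$$

That is, $d(x',z)^2+d(x,x')^2\le d(x,z)^2+2d(x,x')d(z,L)$, which implies (5.1).

Next, by (5.3), its analogue for $K$, and (2.6),

$$\begin{aligned}d(x',y')^2&=[x'x,x'y']+[xy,x'y']+[y'y,y'x']\\&\le d(x,x')\,d(y',L)+\tfrac12\big(d(x,y)^2+d(x',y')^2\big)+d(y,y')\,d(x',K).\end{aligned}$$

This gives (5.2). $\square$

**Theorem 5.2.** *Let $(K_n)$ and $(L_n)$ be nonempty, closed and convex subsets of an Hadamard space $X$. Assume that $\bigcap_nK_n\ne\emptyset$ and that*

$$\sum_nh_M(K_n,L_n)^2<\infty\quad\text{for all }M>0.$$

*Let $(x_n)$ be a perturbed orbit.*

(i) *The orbit $(x_n)$ is shadowed.*

(ii) *If $(K_n)$ is cyclic, then $(x_n)$ converges weakly to a point of $F$.*

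(iii) *If, in addition, $(T^nx)$ converges in the metric for each $x\in X$, then so does $(x_n)$.*

*Proof.* Let $z\in\bigcap_nK_n$, so that $\sum d(z,L_n)^2<\infty$. By (5.1), $\lim d(x_n,z)$ exists and the numbers $r_n:=d(x_n,x_{n+1})$ are square summable. The same inequality shows that the numbers $s_n^N:=d(y_n^N,y_{n+1}^N)$ satisfy $\sum_n(s_n^N)^2\le2d(x_N,z)^2$, and that all the orbits lie in one ball $B_M$.

Put $\delta_n=h_M(K_n,L_n)$. Summing (5.2) and using the Cauchy–Schwarz inequality, we find that

$$\sup_{n\ge N}d(x_n,y_n^N)^2\le2\sum_{n\ge N}\delta_n(r_n+s_n^N)\le C\Big(\sum_{n\ge N}\delta_n^2\Big)^{1/2},$$

where $C$ does not depend on $N$. This proves (i).

Now let $(K_n)$ be cyclic. Since $r_n\to0$ and $d(x_{n+1},K_n)\le\delta_n\to0$, we have $d(x_n,R_{K_i}x_n)\to0$ for each $i$. Let $w$ be the asymptotic center of a subsequence $(x_{n_k})$. As $R_{K_i}$ is nonexpansive,

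$$\limsup_k d(x_{n_k},R_{K_i}w)\le\limsup_k d(x_{n_k},w).$$

By uniqueness of the asymptotic center, $R_{K_i}w=w$. Thus $w\in F$.

If $w'$ is the asymptotic center of another subsequence, then $w'\in F$ too, so both $\lim d(x_n,w)$ and $\lim d(x_n,w')$ exist. Each of these limits is at most the other, and uniqueness gives $w=w'$. This proves (ii).

Applying (ii) with $L_n=K_n$, we see that the limit of $(T^nx)$ in (iii) belongs to $F$. So (iii) follows from (i) and Proposition 3.2. $\square$

Part (iii) applies, for example, to two boundedly regular sets [2, Theorem 4.1] and to closed subspaces of a Hilbert space [14]. Remark 3.1 and Section 2.3 give the following consequence.

**Corollary 5.3.** *Let $K_1,\dots,K_m$ be closed and convex subsets of the Hilbert ball $(\mathbb B,d)$ with a common point. Let $A_n^{(i)}$ be nearest point projections onto closed and convex subsets of $\mathbb B$ such that*

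$$d(A_n^{(i)}x,R_{K_i}x)\le\gamma_n\,d(0,x)\quad\text{for all }x\in\mathbb B,\qquad\sum\gamma_n^2<\infty.$$

*Then, for each $x\in\mathbb B$, the sequence $(A_n^{(m)}\cdots A_n^{(1)})\cdots(A_1^{(m)}\cdots A_1^{(1)})x$ converges weakly in the ambient Hilbert space to a point of $K_1\cap\dots\cap K_m$.*

**Remark 5.4.** In $L_p$ and in Hadamard spaces, our convergence theorems also cover iterated convex combinations with fixed weights $a_i>0$, $\sum a_i=1$. This follows from Pierra's product space construction [20].

Equip $(L_p)^m$ with the norm $(\sum a_i\|u_i\|^p)^{1/p}$. It is again an $L_p$ space, and averaging is a norm-one projection onto its diagonal. Iterating $\sum_ia_iR_{L_n^{(i)}}$ amounts to alternating between $L_n^{(1)}\times\dots\times L_n^{(m)}$ and the unperturbed diagonal of $D^m$.

Similarly, $X^m$ with the metric $(\sum a_id(u_i,v_i)^2)^{1/2}$ is an Hadamard space. The inductively defined convex combination of [15] is obtained by projecting successively onto the sets $\{u_1=\dots=u_k\}$, $k=2,\dots,m$.

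In both cases, the distance $h_M$ between the product sets is at most $\max_ih_{M'}(K_i,L_n^{(i)})$, where $M'=M/\min_ia_i$.

## 6. Sharpness

Our first example shows that the summability conditions in Theorems 4.4, 4.5 and 5.2, and in Theorem 4.3 for $E=L_p$, cannot be weakened for any sequence of errors.

**Example 6.1.** *Let $1<p<\infty$ and $q=\min\{p,2\}$, and let $\delta_n>0$ satisfy $\sum\delta_n^q=\infty$. In the plane $\ell_p^2$ there are a line $K$ through the origin and lines $L_n$ such that $h_M(K,L_n)\le(M+3)\delta_n$ for all $M$, and the perturbed orbit starting at the origin does not converge.*

We may assume that $\delta_n\le1$. The series diverges along the odd or along the even indices; say, along the odd ones.

If $p\le2$, let $u=(1,0)$ and $v=(0,1)$. If $p>2$, let $u=2^{-1/p}(1,1)$ and $v=2^{-1/p}(1,-1)$. The function $\psi(t):=\|u+tv\|$ is even and convex, $\psi(0)=1$, and $\psi(t)\ge1+c|t|^q$ for $|t|\le1$. Hence $\psi'(t)=\langle v,j(u+tv)\rangle$ is odd and satisfies $ct^{q-1}\le\psi'(t)\le1$ for $0<t\le1$.

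Every line $a+\mathbb Rw$ is admissible, with retraction $y\mapsto a+\langle y-a,j(w)\rangle w/\|w\|$. Let $K=\mathbb Ru$. Suppose that $n$ is odd and $x_n=\tau u$ with $|\tau|\le2$. For $t=\pm\delta_n$, put

$$L_n:=\{su+(\delta_n+(s-\tau)t)v:\ s\in\mathbb R\},\qquad L_{n+1}:=K.$$

The point of $L_n$ with parameter $s$ has norm at least $|s|$ and lies within $(|s|+3)\delta_n$ of $su$. So $h_M(K,L_n)\le(M+3)\delta_n$. Moreover,

$$x_{n+1}=x_n+\delta_nv-\delta_n\frac{\psi'(t)}{\psi(t)}(u+tv),\qquad x_{n+2}=\Big(\tau-\delta_n\frac{\psi'(t)}{\psi(t)}\Big)u.$$

Thus $\tau$ changes by at least $c\delta_n^q/2$ and at most $1$, in a direction determined by the sign of $t$. Starting from $\tau=0$, increase $\tau$ until it exceeds $1$, then decrease it until it is negative, and so on. Each phase ends because the series diverges, and $\tau$ stays in $[-1,2]$. Hence the orbit does not converge.

The next example does the same for Theorem 4.2 in Hilbert space.

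**Example 6.2.** *Let $\gamma_n>0$ satisfy $\sum\gamma_n^2=\infty$, and let $P$ be the orthogonal projection of $\mathbb R^3$ onto a plane $S$. There are orthogonal projections $A_n$ with $\|A_n-P\|\le\gamma_n$ such that $(A_n\cdots A_1x)$ diverges for some $x$.*

As before, we may assume that $\gamma_n\le1$ and that the series diverges along the odd indices. Put $A_n=P$ for even $n$. For odd $n$, let

$$\alpha_n:=\Big(2+\sum_{k\le n,\ k\text{ odd}}\gamma_k^2\Big)^{-1}.$$

By the Abel–Dini theorem, $\sum\gamma_n^2\alpha_n=\infty$ and $\sum\gamma_n^2\alpha_n^2<\infty$, where both sums are over odd $n$.

Identify $S$ with $\mathbb C$, let $e$ be a unit normal to $S$, and let $x_1=1$. Given $x_n\in S\setminus\{0\}$ with $n$ odd, put $v_n=(\sin\alpha_n-i\cos\alpha_n)x_n/|x_n|$. Let $A_n$ be the orthogonal projection onto the plane with normal $\gamma_nv_n+\sqrt{1-\gamma_n^2}\,e$. Then $\|A_n-P\|=\gamma_n$ and

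$$x_{n+2}=PA_nx_n=\big(1-\gamma_n^2\sin^2\alpha_n+i\gamma_n^2\sin\alpha_n\cos\alpha_n\big)x_n.$$

The moduli decrease to a positive limit. The increments of the argument are positive, tend to zero and have an infinite sum. So the orbit accumulates at every point of a circle.

Finally, the exponent in Theorem 4.2(i) is optimal for every $p$.

**Example 6.3.** *For each $1<p<\infty$, there are norm-one projections $P_1,P_2$ and $A_n^{(1)},A_n^{(2)}$ on $\ell_p$ such that*

$$\sum_n\|A_n^{(i)}-P_i\|^r<\infty\quad\text{for all }r>2\text{ and }i=1,2,$$

*but $(A_n^{(2)}A_n^{(1)})\cdots(A_1^{(2)}A_1^{(1)})x$ fails to converge in norm for some $x$.*

Index the coordinates by $l=0,1,2,\dots$ and consider the partitions

$$\mathcal P_1=\{\{0,1\},\{2,3\},\dots\},\qquad\mathcal P_2=\{\{0\},\{1,2\},\{3,4\},\dots\}.$$

For $0\le t\le1$, let $Q_i(t)$ act on each block $B\in\mathcal P_i$ as the norm-one projection of $\ell_p(B)$ onto the line spanned by $(e^{-tl})_{l\in B}$. Put $P_i=Q_i(0)$. All the two-point blocks carry the same matrix, which depends smoothly on $t$. Hence $\|Q_i(t)-P_i\|\le Ct$. The ranges of $P_1$ and $P_2$ meet only at the origin.

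For $t>0$, let $u_t$ be the unit vector proportional to $(e^{-tl})_l$, and let $\Pi_tx=\langle x,Ju_t\rangle u_t$. We claim that

$$\|(Q_2(t)Q_1(t))^N-\Pi_t\|\le2e^{-ct^2N}. \tag{6.1}$$

Put $\theta=e^{-pt}$ and $\pi_l=u_t(l)^p=(1-\theta)\theta^l$. The isometry $x\mapsto x/u_t$ of $\ell_p$ onto $L_p(\pi)$ carries $Q_i(t)$ to the conditional expectation $\mathbb E_i$ with respect to $\mathcal P_i$. It carries $\Pi_t$ to the expectation $\mathbb E$.

Let $\nabla g(l)=g(l+1)-g(l)$, and let $U$ be the right shift, which has norm $\sqrt\theta$ on $L_2(\pi)$. Since $g-g(0)=\sum_{k\ge1}U^k\nabla g$, we have

$$\|g-\mathbb Eg\|_2\le\|g-g(0)\|_2\le Ct^{-1}\|\nabla g\|_2.$$

If $\mathbb Ef=0$ and $g=\mathbb E_1f$, then $\nabla g$ vanishes at the even indices, and therefore

$$\|g\|_2^2-\|\mathbb E_2g\|_2^2=\frac{\theta}{1+\theta}\|\nabla g\|_2^2\ge ct^2\|g\|_2^2.$$

So $(\mathbb E_2\mathbb E_1)^N-\mathbb E$ has norm at most $e^{-ct^2N}$ on $L_2(\pi)$. Its norm on $L_1(\pi)$ and on $L_\infty(\pi)$ is at most $2$. The Riesz–Thorin theorem gives (6.1).

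Next, let $\Lambda(t)=\log(1-e^{-pt})$, so that $|\Lambda''(t)|\le t^{-2}$. Summing geometric series and using Taylor's formula, we obtain, for $0<s\le t$,

$$\log\langle u_t,Ju_s\rangle=\frac{\Lambda(t)}p+\frac{\Lambda(s)}{p'}-\Lambda\Big(\frac tp+\frac s{p'}\Big)\ge-\Big(\frac ts-1\Big)^2.$$

Take $t_k=\exp(-k^{1/3})$. Then $t_k/t_{k+1}-1=O(k^{-2/3})$, and so

$$\beta:=\prod_k\langle u_{t_k},Ju_{t_{k+1}}\rangle>0.$$

Let $N_k=\lceil bk\,t_k^{-2}\rceil$, where $b$ is so large that $\sum_k2e^{-ct_k^2N_k}\le\beta/2$. Put $A_n^{(i)}=Q_i(t_k)$ throughout the $k$th of consecutive blocks of indices $n$, of lengths $N_1,N_2,\dots$. For $r>2$,

$$\sum_n\|A_n^{(i)}-P_i\|^r\le C^r\sum_kN_kt_k^r<\infty.$$

Start at $x=u_{t_1}$. By (6.1), at the end of the $k$th block the orbit is within $\beta/2$ of $\Pi_{t_k}\cdots\Pi_{t_1}x$, which has norm at least $\beta$. A norm limit of the orbit would therefore be a nonzero fixed point of $P_2P_1$. By Theorem 2.1, it would lie in the ranges of both $P_1$ and $P_2$, which is impossible.

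**Remark 6.4.** We have not determined whether the conditions of Theorems 4.2(ii) and 4.3 are optimal in spaces other than $L_p$. Nor have we determined whether Theorem 4.4 holds for $1<p<2$ with exponent $p$.

## References

[1] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[2] M. Bačák, I. Searston and B. Sims, *Alternating projections in CAT(0) spaces*, J. Math. Anal. Appl. **385** (2012), 599–607.

[3] C. Bargetz, S. Reich and R. Zalas, *Convergence properties of dynamic string averaging projection methods in the presence of perturbations*, arXiv:1703.07803.

[4] K. Barshad and Y. Censor, *Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators*, arXiv:2603.14270.

[5] I. D. Berg and I. G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata **133** (2008), 195–218.

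[6] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.

[7] R. E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

[8] D. Butnariu, S. Reich and A. J. Zaslavski, *Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces*, in: Fixed Point Theory and Applications, Yokohama Publishers, Yokohama, 2006, 11–32.

[9] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, 115–152.

[10] C. A. De Bernardi and E. Miglierina, *A variational approach to the alternating projections method*, arXiv:1907.13402.

[11] C. A. De Bernardi and E. Miglierina, *Regularity and stability for a convex feasibility problem*, arXiv:2007.12486.

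[12] L. Diening and F. Ettwein, *Fractional estimates for non-differentiable elliptic systems with general growth*, Forum Math. **20** (2008), 523–556.

[13] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York and Basel, 1984.

[14] I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged) **23** (1962), 96–99.

[15] E. Kopecká and S. Reich, *Asymptotic behavior of resolvents of coaccretive operators in the Hilbert ball*, Nonlinear Anal. **70** (2009), 3187–3194.

[16] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[17] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations **26** (1977), 347–374.

[18] D. Needell, *Randomized Kaczmarz solver for noisy linear systems*, BIT **50** (2010), 395–403.

[19] J. von Neumann, *On rings of operators. Reduction theory*, Ann. Math. **50** (1949), 401–485.

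[20] G. Pierra, *Decomposition through formalization in a product space*, Math. Programming **28** (1984), 96–115.

[21] E. Pustylnik and S. Reich, *Infinite products of discontinuous operators*, Contemp. Math. **636** (2015), 199–202.

[22] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[23] S. Reich and Z. Salinas, *Infinite products of discontinuous operators in Banach and metric spaces*, Linear Nonlinear Anal. **1** (2015), 169–200.

[24] H.-K. Xu, *A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem*, Inverse Problems **22** (2006), 2021–2034.
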